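# How Sparse Can Perturbations Be? The Minimax Trade-off in Stochastic Zeroth-Order Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic zeroth-order (SZO) methods usually rewrite all $n$ parameters for every function evaluation. Sparse perturbations reduce this number to an average of $\hat n$. We determine, up to logarithmic factors, how the optimal number of evaluations depends on $\hat n$ for high-dimensional smooth convex objectives with an $\ell_1$-bounded minimizer. Global smoothness and total gradient variance determine how many evaluations are needed. Coordinate-wise smoothness and variance determine how many parameters must be rewritten in total. One algorithm, based on magnitude masking and temporary freezing, attains both optima at once. The lower bounds hold for all randomized algorithms. We also show that masks which only shrink can lose a factor of order $n$.

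## 1 Introduction

SZO methods train a model by comparing its loss at nearby parameter vectors. They need no gradients, but in high dimensions they incur two costs: the evaluations themselves, and the rewriting of a long parameter vector between evaluations. Ohta, Berger, Sokolov and Riezler [21] proposed to perturb only a masked subset of the parameters and to freeze or prune the rest. They sought a convergence bound in terms of the average perturbation dimension $\hat n$.

Their Theorem 1 asserts an iteration count proportional to $\hat n$ for every masking rule. This cannot hold. Its proof uses $\mathbb E[\langle\nabla f,\bar u\rangle\bar u]=\nabla f$ for a masked Gaussian vector $\bar u$, whereas the expectation is the masked gradient. Take $f(w)=\frac12\|w-e_n\|^2$, start at zero, and always freeze the last coordinate. The gradient norm then stays at least one.

We find the correct dependence on $\hat n$ for convex objectives with a minimizer of $\ell_1$-norm at most $R$. Gradients need not be sparse. Let $L$ and $\sigma^2$ bound the smoothness and the gradient variance, and let $\ell$ and $\tau^2$ bound the same quantities along single coordinates. In high dimensions, the minimax number of evaluations for accuracy $\epsilon$ is

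$$
\tilde\Theta\left(\frac{LR^2}{\epsilon}+\frac{\sigma^2R^2}{\epsilon^2}+\frac n{\hat n}\left[\Big(\frac{\ell R^2}{\epsilon}\Big)^{1/3}+\frac{\tau^2R^2}{\epsilon^2}\right]\right).\tag{1}
$$

Sparsity is thus free down to a threshold. Below it, the number of evaluations grows like $1/\hat n$. Without noise, it suffices to perturb a fraction $(\epsilon/LR^2)^{2/3}$ of the parameters per evaluation. Noise that is spread evenly over the coordinates allows even sparser perturbations. If noise dominates and may sit on one unknown coordinate, perturbations must be nearly dense.

## 2 Related Work

Two-point methods are analyzed in [11,20]. Put $K=LR^2/\epsilon$. Gorbunov, Dvurechensky and Gasnikov [14] obtain $\tilde O(\min\{K,\sqrt{nK}\}+\sigma^2R^2/\epsilon^2)$ evaluations with dense perturbations. Dorn et al. [10] prove matching noise-free lower bounds. Sparse perturbations are analyzed under sparse gradients in [4] and for hard thresholding in [9]. In the latter, a term of order $n/\hat n$ enters the query cost of every iteration.

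The exponent $1/3$ is known for exact gradient oracles. Ouyang [22] obtained it for quadratics on the $\ell_1$-ball. Martínez-Rubio et al. [19] and Loginov et al. [18] obtained it for general smooth convex functions. Replacing their gradients by finite differences corresponds to the case $\hat n=1$, $\sigma=0$, $\ell=L$ of (1), at a cost of $nK^{1/3}$ evaluations. Our method rewrites no more parameters, up to logarithms, but needs only $\tilde O(K)$ evaluations. It also handles noise, replaces $L$ by $\ell$ in the cube root, and uses nearly linear arithmetic. Gradient lower bounds do not imply the last term of (1), since an algorithm can make many adaptive evaluations while rewriting few parameters.

Several established ideas enter our proofs. The upper bound uses count sketches [6], exponentiated gradient updates [17], linear coupling [2], momentum damping [5], and recursive regularization [1,13]. Its treatment of large partial derivatives is a form of width reduction [7,12]. The lower bounds use a locally smoothed maximum [8,15] and the averaging argument of adaptive sensing [3]. Stagewise pruning, which motivates the shrinking masks of [21], appears in [16].

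## 3 Sparse Perturbations in SZO Optimization for Convex Objectives

We minimize $f(w)=\mathbb E_\xi F(w,\xi)$ over $\mathbb R^n$, $n\ge2$. Unmarked norms are Euclidean. Each $F(\cdot,\xi)$ has an $L$-Lipschitz gradient, and $\mathbb E\nabla F=\nabla f$. The function $f$ is convex and has a minimizer $w^\star$ with $\|w^\star\|_1\le R$. For all $w,i,t$,

$$
f(w+te_i)\le f(w)+t\,\partial_if(w)+\tfrac\ell2t^2,\qquad
\mathbb E\|\nabla F-\nabla f\|^2\le\sigma^2,\qquad
\mathbb E(\partial_iF-\partial_if)^2\le\tau^2 .
$$

We may assume $\ell\le L$ and $\sigma^2/n\le\tau^2\le\sigma^2$. The choice $\ell=L$, $\tau=\sigma$ gives the usual problem class. We write $\mathcal E(w)=f(w)-f(w^\star)$.

A *call* submits two points and returns the values of $F(\cdot,\xi)$ at both, for one fresh sample $\xi$. List all submitted points in order as $w^{(1)},w^{(2)},\dots$, and put $w^{(0)}=0$. The number of *writes* is

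$$
\sum_{t\ge1}\|w^{(t)}-w^{(t-1)}\|_0 .
$$

Moves between calls are counted, since otherwise a dense perturbation could be hidden in the base point. A masked SZO step with one perturbation of dimension $\bar n$ costs between $\bar n$ and $2\bar n$ writes. Writes per call therefore agree, within a factor of two, with the average perturbation dimension of [21].

An algorithm *succeeds* if, on every instance, its output has $\mathcal E\le\epsilon$ with probability at least $2/3$. Budgets must hold whatever answers it receives. Let $\mathsf T(\hat n)$ be the least $T$ for which a successful algorithm uses at most $T$ calls and $\hat nT$ writes.

One call yields the difference quotient

$$
\mathsf d(x,\bar u)=\frac{F(x+\mu\bar u,\xi)-F(x,\xi)}\mu .
$$

For $\bar u\in\{-1,0,1\}^n$, it differs from $\langle\nabla F(x,\xi),\bar u\rangle$ by at most $\beta:=L\mu n/2$.

Fix positive integers $B$, $D$ and $\hat n\le n$, and put $b=\min\{\hat n,\max\{1,\lfloor nB/D\rfloor\}\}$. A *pass* at $x$ draws independent uniform signs $u_i$ and cuts a uniformly random permutation of the coordinates into blocks of size $b$, the last possibly smaller. For each block $I$ it makes one call, and estimates $\partial_if(x)$ for $i\in I$ by $u_i\,\mathsf d(x,\sum_{j\in I}u_je_j)$. A *sweep* averages $B$ independent passes. We will choose a variance level $s>0$ and ensure that

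$$
B\ge6\tau^2/s,\qquad D\ge6\sigma^2/s,\qquad 6n\beta^2\le s.\tag{2}
$$

## 4 Convergence Analysis and Lower Bounds

This section states the results. The algorithms follow in Section 5, and all proofs are in the appendix. The first lemma shows that $B$ controls the writes of a sweep, while $D$ controls the interference between coordinates.

**Lemma 1.** *Assume (2). Put $g=\nabla f(x)$ and $v=s+2\|g\|^2/D$. A sweep at $x$ uses $O(D+nB/\hat n)$ calls and $O(nB)$ writes. Its output satisfies $|\mathbb E\hat g_i-g_i|\le\beta$ and $\mathbb E(\hat g_i-g_i)^2\le v$ for every $i$.*

Between sweeps we tune a mask and freeze everything else. For a probability vector $p$, let $S=\{i:p_i\ge1/D\}$, and define

$$
|d|^2=\sum_{i\in S}d_i^2/p_i,\qquad |r|_*^2=\sum_{i\in S}p_ir_i^2 .
$$

Algorithm 2 approximately minimizes $f(x)+\frac\rho2|x-c|^2$ over $x\in c+\mathbb R^S$, using single-coordinate perturbations. The residual of this problem is

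$$
r_i=\partial_if(x)+\rho(x_i-c_i)/p_i,\qquad i\in S.\tag{3}
$$

**Lemma 2.** *Assume (2), $\rho\le L\le\rho D$ and $0<\omega\le1$. Put $J=\lceil\log_2(L/\rho)\rceil$ and $M=\lceil8D\ln(8/\omega)\rceil$. Algorithm 2 uses at most $(J+1)M$ calls and $O(n+(J+1)M)$ writes, and*

$$
\mathbb E|r|_*^2\le36(J+1)^2\big(2s+\omega\rho\,\mathcal E(c)\big).
$$

Algorithm 1 runs in stages, each of which halves a bound $\Delta\le\ell R^2$ on the error. Table 1 lists its settings. They satisfy the hypotheses of both lemmas.

**Table 1.** Settings for a stage with error bound $\Delta$ and failure probability $\delta$.

| Role | Setting |
|---|---|
| Scales | $\gamma=(\Delta/\ell R^2)^{1/3}$, $\ \theta=\gamma^2\ell R$, $\ \rho=\gamma\ell/8$, $\ \kappa=L/(\gamma\ell)$ |
| Rounds | $N=\lceil48(4+\ln2n)/(\gamma\delta)\rceil$ |
| Sweeps per median | $H$, the least odd integer $\ge8\ln(2nN/\delta)$ |
| Tolerances | $s=\dfrac{\gamma\ell\Delta}{300(J+1)^2N}$, $\ \omega=\dfrac{\gamma^3}{36(J+1)^2N}$ |
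| Passes per sweep | $B=\lceil1+6\tau^2/s\rceil$ |
| Mask size bound | $D=\lceil D_0+6\sigma^2/s\rceil$, $\ D_0=\min\{52\kappa/\gamma,\ 1664(\kappa+\sqrt{n\kappa})\}$ |
| Learning rate | $\eta=0$ if $D_0=52\kappa/\gamma$, and $\eta=208/(\gamma\ell D)$ otherwise |
| Smoothing | any $\mu>0$ with $6n\beta^2\le s$ and $2\gamma R\beta\le\Delta/N$ |

A stage maintains a point $y$ and log-weights $\lambda\in\mathbb R^n$. We measure progress by

$$
\Phi=\mathcal E(y)+\Delta\Psi(\lambda),\qquad
\Psi(\lambda)=\ln\sum_i2\cosh\lambda_i-\frac{\langle\lambda,w^\star\rangle}R\ \ge0 .
$$

**Lemma 3.** *In a round of Algorithm 1, condition on everything before the last sweep. Suppose that the median estimate satisfies $\|\tilde g-\nabla f(x)\|_\infty^2\le4v$. Then the new potential $\Phi'$ obeys*

$$
\mathbb E\Phi'\le\Phi-\frac{\gamma\Delta}8\mathbf 1\{\mathcal E(y)>\Delta/2\}+2\gamma R\beta+\frac{4|r|_*^2+25s}{\gamma\ell}.
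$$

To state the theorems, put

$$
P=\Big(\frac{\ell R^2}\epsilon\Big)^{1/3},\qquad
T_\star=\min\Big\{K,\sqrt{nK}+\frac KP\Big\}+\frac{\sigma^2R^2}{\epsilon^2},\qquad
Q=P+\frac{\tau^2R^2}{\epsilon^2}.
$$

Tildes hide fixed powers of $\log(2nK)$.

**Theorem 1.** *Let $\epsilon<\ell R^2$ and $\hat n\in\{1,\dots,n\}$. Algorithm 1 succeeds with $\tilde O(T_\star+nQ/\hat n)$ calls. It uses $\tilde O(T_\star+nQ)$ writes and arithmetic operations, and each perturbation has at most $\hat n$ nonzero entries.*

Call an algorithm *shrinking* if it adaptively chooses masks $S_1\supseteq S_2\supseteq\cdots$ with two properties. The points of call $t$ differ on all of $S_t$, and the output coordinates outside $S_t$ are fixed before call $t$. This covers the freezing and pruning schedules of [21], with one perturbation per sample and the last iterate as output.

**Theorem 2.** *There are absolute constants $c_0,C_0>0$ such that, for $P\ge C_0$, every successful algorithm with at most $T$ calls and $W$ writes satisfies:*

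- *(a) $W\ge c_0\,n\min\{P,\sqrt n\}$ if $n\ge C_0^2$;*
- *(b) $W\ge c_0\,n\tau^2R^2/\epsilon^2$ if $\tau R\ge4\epsilon$;*
- *(c) $T\ge c_0\,\sigma^2R^2/\epsilon^2$;*
- *(d) $T\ge c_0K$ if $n\ge K^2$;*
- *(e) $W\ge c_0\,n\sigma^2R^2/\epsilon^2$ if the algorithm is shrinking.*

**Corollary 1.** *Let $P\ge C_0$. Suppose that $n\ge K^2$, or that $\ell=L$ and $n\ge K^{2/3}$. Then, for every $\hat n\in\{1,\dots,n\}$,*

$$
\mathsf T(\hat n)=\tilde\Theta\big(T_\star+nQ/\hat n\big).
$$

For $n\ge K$ this expression is (1). Part (e) shows why frozen coordinates must be allowed to return. When $\tau^2=\sigma^2/n$ and the noise dominates, Algorithm 1 uses $\tilde O(\sigma^2R^2/\epsilon^2)$ writes. Shrinking algorithms need $\tilde\Omega(n)$ times as many.

## 5 Algorithms for Optimal Sparse SZO Optimization

### 5.1 Magnitude masking

The log-weights define

$$
p_i=\frac{\cosh\lambda_i}{\sum_j\cosh\lambda_j},\qquad
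z_i=R\,\frac{\sinh\lambda_i}{\sum_j\cosh\lambda_j}.\tag{4}
$$

Thus $\|z\|_1\le R$, and $S$ consists of at most $D$ coordinates of largest magnitude in $z$. The mask is recomputed in every round.

**Algorithm 1 (Sparse SZO with renewed masks).** Set $y=0$, $I=\lceil\log_2(\ell R^2/\epsilon)\rceil$ and $\delta=1/(3I)$. For $\Delta=\ell R^2,\ell R^2/2,\dots,\ell R^2/2^{I-1}$, run the following stage.

1. Set $\lambda=0$.
2. For $k=0,\dots,N-1$:
   - Record $y^{(k)}=y$. Compute $p,z$ by (4), and set $c=(1-\gamma)y+\gamma z$.
   - Obtain $x$ from Algorithm 2 with input $(c,p)$.
   - Let $\tilde g$ be the coordinate-wise median of $H$ sweeps at $x$.
   - Choose $j$ maximizing $|\tilde g_j|$, and set $\alpha=\theta/\max\{\theta,|\tilde g_j|\}$.
   - Let $\hat g$ be one further sweep at $x$.
   - Set $\lambda\leftarrow\lambda-a$, where $a$ is $\alpha\hat g/\theta$ clipped coordinate-wise to $[-2,2]$.
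   - Set $y\leftarrow(1-\alpha)y+\alpha\big(x-\frac{\tilde g_j}{2\ell}e_j-\frac\eta2\hat g\big)$.
3. Replace $y$ by $y^{(k)}$ for a uniformly random $k\in\{0,\dots,N-1\}$.

If all estimated partial derivatives are small, the round takes a full multiplicative step. Otherwise it damps the step, and descent along coordinate $j$ supplies the progress.

### 5.2 Sparse perturbations with freezing

A multiplicative step incurs an error proportional to $\sum_ip_i(\partial_if)^2$. Outside the mask this sum is small because $p_i<1/D$. On the mask, the following procedure cancels it.

**Algorithm 2 (Tuning the mask).** Set $x=c_0=c$. For $j=0,\dots,J$:

1. Put $\rho_j=2^j\rho$ and $h_j=1/(4\rho_jD)$.
2. Repeat $M$ times: draw $i\sim p$ and, if $i\in S$, set
$$x_i\leftarrow x_i-h_j\big(\mathsf d(x,e_i)+\rho_j(x_i-c_{j,i})/p_i\big).$$
3. Set $c_{j+1}=(c_j+x)/2$.

Return $x$.

## 6 Conclusion

For high-dimensional convex problems, the optimal numbers of evaluations and of parameter writes can be attained together. Magnitude masking and freezing achieve this when the mask is renewed by occasional sweeps. Our results are worst-case bounds with untuned constants, and we report no experiments. They leave open the trade-off for nonconvex objectives, and for dimensions below those of Corollary 1.

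## Appendix

### A Notation and Basic Facts

Auxiliary symbols are local to each proof. Table 1 gives

$$
\gamma\theta R=\Delta,\qquad\theta^2=\gamma\ell\Delta,\qquad\gamma\le1 .
$$

A point $w^\star+d$ is a convex combination of the points $w^\star\pm\|d\|_1e_i$. Hence

$$
\mathcal E(w)\le\tfrac\ell2\|w-w^\star\|_1^2 .\tag{5}
$$

A convex function $\phi$ with an $L'$-Lipschitz gradient and a minimizer $x^\circ$ satisfies the standard inequality

$$
\langle\nabla\phi(x),x-x^\circ\rangle\ \ge\ \phi(x)-\phi(x^\circ)+\frac{\|\nabla\phi(x)\|^2}{2L'}\ \ge\ \frac{\|\nabla\phi(x)\|^2}{L'}.\tag{6}
$$

For vectors supported on $S$, we have $\|d\|\le\|d\|_1\le|d|$ and $|r|_*\le\|r\|$.

### B Proof for Lemma 1

Up to an error of at most $\beta$, a pass returns

$$
\partial_iF+u_i\sum_{j\in I\setminus\{i\}}u_j\,\partial_jF ,
$$

where $I$ is the block containing $i$. This has mean $g_i$. Two coordinates share a block with probability at most $(b-1)/(n-1)\le B/D$. The variance is therefore at most $\tau^2+(B/D)(\|g\|^2+\sigma^2)$. Averaging and using (2) gives

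$$
\mathbb E(\hat g_i-g_i)^2\le\frac{2\tau^2}B+\frac{2(\|g\|^2+\sigma^2)}D+2\beta^2\le v .
$$

A pass perturbs and restores each coordinate once. The number of calls is $B\lceil n/b\rceil\le2nB/b\le2nB/\hat n+4D$. ∎

### C Proof for Lemma 2

After the move to $c$, each step uses at most one call and $O(1)$ writes. Assume $S\neq\emptyset$, as otherwise $r=0$. All functions below are restricted to $c+\mathbb R^S$.

Let $x^j$ be the output of level $j$. Define

$$
\phi_0=f+\tfrac\rho2|\cdot-c|^2,\qquad\phi_{j+1}=\phi_j+\tfrac{\rho_j}2|\cdot-x^j|^2 .
$$

Up to a constant, $\phi_j=f+\frac{\rho_j}2|\cdot-c_j|^2$. It is $\rho_j$-strongly convex in $|\cdot|$. Its Euclidean smoothness constant is at most $L+\rho_jD\le2\rho_jD$. Let $o^j$ be its minimizer.

Consider one step at level $j$. Put $h=h_j$, $d=|x-o^j|$ and $G=\langle\nabla\phi_j(x),x-o^j\rangle\ge\rho_jd^2$. The sampling probability $p_i$ cancels the weight $1/p_i$ in the norm. Using $|S|\le D$ and (6), the new distance $d_+$ satisfies

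$$
\begin{aligned}
\mathbb Ed_+^2&\le d^2-2hG+2h\beta d+2h^2\big(\|\nabla\phi_j(x)\|^2+\sigma^2+D\beta^2\big)\\
&\le d^2-hG+2h\beta d+2h^2(\sigma^2+D\beta^2)\\
&\le\Big(1-\frac1{8D}\Big)d^2+\frac1{8D}\cdot\frac{5\beta^2+\sigma^2/D}{\rho_j^2}.
\end{aligned}
$$

The last line uses $2\beta d\le\rho_jd^2/2+2\beta^2/\rho_j$. By (2), $5\beta^2+\sigma^2/D\le s$. After $M$ steps, the expected squared distance is thus at most $\omega/8$ times its initial value, plus $s/\rho_j^2$.

Put $d_j=|x^j-o^j|$. The inequalities $\phi_{j+1}(o^{j+1})\le\phi_{j+1}(o^j)$ and $\phi_j(o^{j+1})\ge\phi_j(o^j)$ give

$$
|x^j-o^{j+1}|\le d_j .\tag{7}
$$

Also, $\phi_0(o^0)\le\phi_0(c)$ gives $\rho|c-o^0|^2\le2\mathcal E(c)$. Hence $U_j=\rho_j^2\,\mathbb Ed_j^2$ satisfies $U_0\le\omega\rho\mathcal E(c)/4+s$ and $U_{j+1}\le U_j/2+s$. It follows that $U_j\le2s+\omega\rho\mathcal E(c)$ for all $j$.

By (7), $|x^{j+1}-x^j|\le d_j+d_{j+1}$. Since $r=\nabla\phi_0(x^J)$ and $\rho_J\ge L$,

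$$
|r|_*\le|\nabla\phi_J(x^J)|_*+\sum_{j<J}\rho_j|x^J-x^j|
\le2\rho_Jd_J+2\sum_{j<J}\rho_j\sum_{k=j}^Jd_k
\le6\sum_{k=0}^J\rho_kd_k .
$$

Square this inequality and apply Cauchy–Schwarz. ∎

### D Proof for Lemma 3

Put $g=\nabla f(x)$. Expectations are over the last sweep.

*The multiplicative step.* Since $e^t\le1+t+2t^2$ for $|t|\le2$,

$$
\Psi(\lambda-a)-\Psi(\lambda)\le-\langle a,z-w^\star\rangle/R+2\sum_ip_ia_i^2 .
$$

As $\alpha|\tilde g_i|\le\theta$, the clipping error satisfies

$$
\Big|a_i-\frac{\alpha\hat g_i}\theta\Big|\le\Big(\frac{\alpha|\hat g_i-\tilde g_i|}\theta-1\Big)_+\le\frac{\alpha^2(\hat g_i-\tilde g_i)^2}{4\theta^2}.
$$

Lemma 1 and the hypothesis give $\mathbb E(\hat g_i-\tilde g_i)^2\le9v$ and $\mathbb Ea_i^2\le2\alpha^2(g_i^2+v)/\theta^2$. Using $\|z-w^\star\|_1\le2R$ and $\alpha^2\le\alpha$, we obtain

$$
\Delta(\mathbb E\Psi'-\Psi)\le\alpha\Big[-\gamma\langle g,z-w^\star\rangle+2\gamma R\beta+\frac{4\sum_ip_ig_i^2+9v}{\gamma\ell}\Big].\tag{8}
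$$

*The tuned point.* Add the convexity inequality between $x$ and $y$, with weight $1-\gamma$, to the first inequality of (6) for $f$, with weight $\gamma$. This gives

$$
\mathcal E(x)-\mathcal E(y)\le-\gamma\mathcal E(y)+\gamma\langle g,z-w^\star\rangle+\langle g,x-c\rangle-\frac{\gamma\|g\|^2}{2L}.\tag{9}
$$

By (3), and because $p_i<1/D$ outside $S$,

$$
\langle g,x-c\rangle=\frac1\rho\sum_{i\in S}p_ig_i(r_i-g_i)
\le\frac4{\gamma\ell}\Big(|r|_*^2-\sum_{i=1}^np_ig_i^2+\frac{\|g\|^2}D\Big).\tag{10}
$$

*The descent step.* Coordinate smoothness gives

$$
f(x-\tilde g_je_j/\ell)-f(x)\le-\frac{\tilde g_j^2}{2\ell}+\frac{\tilde g_j(\tilde g_j-g_j)}\ell\le-\frac{\tilde g_j^2}{4\ell}+\frac{4v}\ell .
$$

Put $\Gamma=\frac12(\mathbb Ef(x-\eta\hat g)-f(x))$. By convexity, the new point $y'$ satisfies

$$
\mathbb E\,\mathcal E(y')-\mathcal E(y)\le\alpha\Big[\mathcal E(x)-\mathcal E(y)-\frac{\tilde g_j^2}{8\ell}+\frac{2v}\ell+\Gamma\Big].\tag{11}
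$$

Combine (8)–(11) and substitute $v=s+2\|g\|^2/D$:

$$
\mathbb E\Phi'-\Phi\le\alpha\Big[-\gamma\mathcal E(y)-\frac{\tilde g_j^2}{8\ell}+2\gamma R\beta+\frac{4|r|_*^2+11s}{\gamma\ell}+X\Big],
\qquad X=\frac{26\|g\|^2}{\gamma\ell D}-\frac{\gamma\|g\|^2}{2L}+\Gamma .
$$

We claim that $X\le14s/(\gamma\ell)$. If $\eta=0$, then $\Gamma=0$ and $D\ge52\kappa/\gamma$, so $X\le0$. Otherwise $D\ge1664(\kappa+\sqrt{n\kappa})$, which implies $L\eta(1+2n/D)\le1/4$. Smoothness and Lemma 1 then give

$$
\begin{aligned}
\Gamma&\le-\frac\eta4\|g\|^2+\frac\eta4n\beta^2+\frac{L\eta^2}2\big(\|g\|^2+nv\big)\\
&\le-\frac\eta8\|g\|^2+\frac\eta4n\beta^2+\frac{\eta Ds}{16}
\ \le\ -\frac{26\|g\|^2}{\gamma\ell D}+\frac{14s}{\gamma\ell}.
\end{aligned}
$$

This proves the claim.

If $\alpha=1$, the negative terms contribute at least $\gamma\mathcal E(y)$. If $\alpha<1$, then $\alpha\tilde g_j^2\ge\theta^2=\gamma\ell\Delta$, so they contribute at least $\gamma\Delta/8$. Using $\alpha\le1$ in the positive terms completes the proof. ∎

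### E Proof for Theorem 1

Consider a stage that starts with $\mathcal E(y)\le\Delta$. Its initial potential is at most $\Delta(1+\ln2n)$.

By Lemma 1, a coordinate of a sweep has error above $2\sqrt v$ with probability at most $1/4$. By Hoeffding's inequality, a coordinate of the median does so with probability at most $e^{-H/8}$. The hypothesis of Lemma 3 therefore holds in all rounds with probability at least $1-\delta/2$.

Let $\mathcal G_k$ be the event that it holds in all rounds before round $k$. Put

$$
X_k=\mathbb E[\Phi_k\mathbf 1_{\mathcal G_k}],\qquad
\pi_k=\Pr\big(\mathcal G_k,\ \mathcal E(y^{(k)})>\Delta/2\big).
$$

By convexity and (5), $\mathcal E(c)\le\Phi_k+2\ell R^2=\Phi_k+2\Delta/\gamma^3$. Conditional on the start of the round, Lemma 2 and Table 1 give

$$
\frac{4\,\mathbb E|r|_*^2+25s}{\gamma\ell}\le\frac{300(J+1)^2s}{\gamma\ell}+18(J+1)^2\omega\,\mathcal E(c)\le\frac{\Phi_k+2\Delta}N .
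$$

Here we used $J\ge3$. The right side of Lemma 3 is always nonnegative, so we may drop the indicator of the current round's hypothesis from it. Hence

$$
X_{k+1}\le(1+1/N)X_k-\gamma\Delta\pi_k/8+3\Delta/N .
$$

Multiply by $(1+1/N)^{-k-1}\in[1/3,1]$ and sum over $k<N$. This gives

$$
\frac1N\sum_{k<N}\pi_k\le\frac{24(4+\ln2n)}{\gamma N}\le\frac\delta2 .
$$

The stage thus returns a point with error at most $\Delta/2$ with probability at least $1-\delta$. By (5), the first stage starts with a valid error bound. A union bound over the stages proves success.

By Lemmas 1 and 2, a stage uses $\tilde O(ND+nNB/\hat n)$ calls and $\tilde O(ND+nNB)$ writes. The latter also bounds the arithmetic: a tuning step changes one coordinate, and all other work is nearly linear in $n$ per pass. Finally,

$$
\begin{aligned}
NB&=\tilde O\Big(\frac1\gamma+\frac{\tau^2R^2}{\Delta^2}\Big),\\
ND&=\tilde O\Big(\min\Big\{\frac{LR^2}\Delta,\ \sqrt{\frac{nLR^2}\Delta}+\frac{\gamma LR^2}\Delta\Big\}+\frac{\sigma^2R^2}{\Delta^2}\Big).
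\end{aligned}
$$

Every term decreases with $\Delta$, and $\Delta>\epsilon$ in all stages. So $NB=\tilde O(Q)$ and $ND=\tilde O(T_\star)$. ∎

### F Proof for Theorem 2

**Part (a).** An algorithm might store a different value in each coordinate, so that one exact answer identifies the relevant coordinate. We prevent this with random offsets and by making large entries uninformative. The instance has no noise.

*Construction.* Let $m=\lfloor\min\{P,\sqrt n\}/40\rfloor$, which is at least $128$ for large $C_0$. Define $\psi(t)=\frac12\min\{t,0\}^2$ and

$$
\varphi(t)=\begin{cases}1/2,&t\le-1,\\-t-t^2/2,&-1\le t\le0,\\-t,&t\ge0.\end{cases}
$$

Both $\varphi$ and $\varphi'$ are 1-Lipschitz, and $q\varphi+\psi$ is convex for $q\in[0,1]$.

Draw distinct coordinates $i_1,\dots,i_m$ uniformly at random, and independent offsets $o_k$ uniformly from $[6k,6k+3]$. Let $\mathcal B$ be the $\ell_1$-ball of radius $12m^2$. Put

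$$
a_0(w)=\min_u\big\{\operatorname{dist}(u,\mathcal B)+\tfrac12\|w-u\|^2\big\}-12m,\qquad a_k(w)=\varphi(w_{i_k})-o_k .
$$

The function $a_0$ is convex, and both it and its gradient are 1-Lipschitz. It attains its minimum $-12m$ on $\mathcal B$, and $a_0(w)\ge\operatorname{dist}(w,\mathcal B)-\frac12-12m$. With $q$ ranging over probability vectors on $\{0,\dots,m\}$, define

$$
f(w)=\sum_{j=1}^n\psi(w_j)+\max_q\Big\{\sum_{k=0}^mq_ka_k(w)-\tfrac12\|q\|^2+\tfrac12\Big\}.
$$

This is a maximum of convex functions, and $f\ge\max_ka_k$. The maximizing $q$ is the projection of $(a_k(w))_k$ onto the simplex. Terms that lie at least 1 below the largest therefore have weight zero and can be deleted.

The gradient is $(\psi'(w_j))_j+\sum_kq_k\nabla a_k(w)$. Since $w\mapsto(a_k(w))_k$ is $\sqrt2$-Lipschitz, the gradient is $(1+1+2)$-Lipschitz. The minimum of $f$ is $-12m$, attained at $12m\sum_ke_{i_k}\in\mathcal B$.

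The rescaled function $\frac\epsilon mf(12m^2w/R)$ has smoothness $576m^3\epsilon/R^2\le\ell$, so it belongs to our class. It suffices to consider algorithms that find $f\le-11m$.

Call $w$ *far* if $a_0(w)\ge0$, and *near* otherwise. We use three facts.

1. At a far point, all $a_k$ with $k\ge1$ can be deleted, and $f(w)\ge0$.
2. A near point is within distance $13m$ of $\mathcal B$. It therefore has at most $2\cdot12m^2+4(13m)^2=700m^2$ coordinates above 1.
3. If $w_{i_k}\le1$, then $a_k(w)\ge-6k-4$, while later terms are at most $-6k-5.5$. The later terms can be deleted, and $f(w)\ge-10m$.

*Phases.* Fix the random seed of the algorithm. Append its output as a last query, at a cost of at most $n$ writes. Put $t_0=1$. Let $t_k'$ be the first index $t\ge t_{k-1}$ at which $w^{(t)}$ is near. If coordinate $i_k$ exceeds 1 at that point, set $t_k=t_k'$. Otherwise let $t_k$ be the first later index at which coordinate $i_k$ changes. Indices that do not exist are $\infty$.

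Let $C_k$ count the writes at indices $t_k'<t\le t_k$, with $C_k=\infty$ if $t_k=\infty$. Put $\mathcal H_k=(i_j,o_j)_{j\le k}$. By facts 1 and 3 and induction, $\mathcal H_k$ determines all answers before index $t_k$. It hence determines $t_k$ and $C_k$. All those answers are at least $-10m$, so success requires $t_m<\infty$.

We claim that

$$
\Pr(C_k>n/4\mid\mathcal H_{k-1})\ge1/8 .\tag{12}
$$

The history $\mathcal H_{k-1}$ determines $t_k'$, which we may assume finite, and the point $w=w^{(t_k')}$. Let $U$ be the set of coordinates $j\notin\{i_1,\dots,i_{k-1}\}$ with $w_j\le1$. By fact 2, $|U|\ge n-701m^2\ge n/2$.

Put $Y=a_k(w)$. Given $i_k=j\in U$, the variable $Y$ is uniform on an interval of length 3. This interval contains $[-6k-2.5,-6k-1]$, because $\varphi(w_j)\in[-1,\frac12]$. With probability at least $1/4$, therefore, $i_k\in U$ and $Y$ lies in this common interval. Given that event and $Y$, the coordinate $i_k$ is uniform on $U$.

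Simulate the algorithm from index $t_k'$, holding $a_k$ equal to $Y$ and deleting the later terms. The simulation depends only on $(\mathcal H_{k-1},Y)$. Its queries agree with the real ones up to and including index $t_k$. Thus $C_k\le n/4$ requires $i_k$ to be among the coordinates changed in the longest initial segment of the simulation that costs at most $n/4$ writes. This has conditional probability at most $1/2$, which proves (12).

The number of phases with $C_k>n/4$ therefore dominates a $\mathrm{Bin}(m,1/8)$ variable. It is at least $m/16$ with probability at least $1-e^{-m/64}>1/3$. Averaging over seeds, this event and success occur together with positive probability. The phases use disjoint index ranges, so $W+n\ge nm/64$. Hence $W\ge nm/128$.

**Part (b).** Put $a=4\epsilon/R$ and $q=a^2/\tau^2\le1$. For a coordinate $i$ and a sign $\varsigma$, let

$$
F(w,\xi)=\frac a{2R}\|w\|^2-\varsigma\,\frac{\chi aR}{q^2}\sin\frac{qw_i}R+\zeta ,
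$$

where $\chi\sim\mathrm{Bernoulli}(q)$ and $\zeta\sim\mathcal N(0,Z^2)$ are independent. Each sample has smoothness at most $2a/R\le\ell$. The gradient noise lies on coordinate $i$ and has variance at most $a^2/q=\tau^2$.

The mean $f$ is convex. Its minimizer is supported on $i$ and satisfies $|w_i|=R|\cos(qw_i/R)|\le R$. Moreover $f(\varsigma Re_i)\le aR(\frac12-\sin1)<-\epsilon$, while convexity gives $f(w)\ge-\varsigma aw_i$. Success thus requires $\varsigma w_i>0$.

Compare with the null instance that omits the sine term. There, the output has $\varsigma w_i>0$ with probability at most $1/2$, on average over $\varsigma$. Couple the answers of the two instances call by call. If the two query points differ in coordinate $i$, the answers have total variation distance at most $q$. Otherwise both values are shifted equally, and the distance is at most $aR/(q^2Z)$.

Along the null run, the number of calls whose points differ in coordinate $i$, summed over $i$, is at most $W$. Averaging over $i$ and $\varsigma$ gives

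$$
\frac23\le\frac12+\frac{qW}n+\frac{TaR}{q^2Z}.
$$

Letting $Z\to\infty$ yields $W\ge n\tau^2/(6a^2)$.

**Parts (c) and (e).** Assume $\sigma>0$, and keep $a=4\epsilon/R$. Take

$$
F(w,\xi)=\frac a{2R}\|w\|^2-\langle\xi,w\rangle,\qquad\xi\sim\mathcal N\Big(\varsigma ae_i,\frac{\sigma^2}nI\Big).
$$

The minimizer is $\varsigma Re_i$, and success again requires $\varsigma w_i>0$. The null instance has $\mathbb E\xi=0$.

Let $\Pi$ project onto the span of the two points of a call. The call contributes $na^2\|\Pi e_i\|^2/(2\sigma^2)$ to the relative entropy of the null run with respect to the instance $(i,\varsigma)$. Since $\sum_i\|\Pi e_i\|^2\le2$, the chain rule and Pinsker's inequality bound the average total variation distance after $t$ calls by

$$
\sqrt{ta^2/(2\sigma^2)}.\tag{13}
$$

Success requires this to be at least $1/6$ at $t=T$, which proves (c).

For (e), put $t=\lfloor12W/n\rfloor$, and let masks be empty after termination. Since the masks are nested, $(t+1)|S_{t+1}|\le W$, so $|S_{t+1}|\le n/12$. Success implies that $i\in S_{t+1}$, or that coordinate $i$ has already been fixed with sign $\varsigma$. This event is determined by the seed and the first $t$ answers. Its average null probability is at most $\frac1{12}+\frac12$. Hence (13) is at least $1/12$, which gives $12W/n\ge\sigma^2/(72a^2)$.

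**Part (d).** Put $d=\lfloor K/1600\rfloor$, and use only the first $100d^2\le n$ coordinates. Let $G$ be a $d\times100d^2$ standard Gaussian matrix. Fix $y\in\mathbb R^d$ with $\|y\|=8\sqrt d$. For a uniformly random $i$, set

$$
A=G+ye_i^\top,\qquad f(w)=\frac\epsilon d\big(\|Aw/R-y\|-2\sqrt d\big)_+^2 .
$$

For large $d$, with probability at least $0.9$, we have $\|G\|_{\rm op}\le20d$ and all columns of $G$ have norm at most $2\sqrt d$. Then $f$ is convex with $f(Re_i)=0$. Its smoothness is at most $1568d\epsilon/R^2\le L$, and its coordinate smoothness is at most $200\epsilon/R^2\le\ell$. With probability at least $0.6$, the output therefore satisfies $\|Aw/R-y\|\le3\sqrt d$.

Suppose $2T+1\le t:=\lfloor d/10\rfloor$. Reveal the whole vector $Aw$ for every query and for the output. By orthogonalizing and padding, we may assume that the algorithm asks for $Au_1,\dots,Au_t$, with adaptively chosen orthonormal $u_j$. Success implies that the projection of $y$ onto the span of these answers has squared norm at least $55d$.

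Under the null model $A=G$, the answers are independent standard Gaussian vectors. The squared projection has mean $64t$, so the event has probability less than $0.12$. Planting column $i$ shifts answer $j$ by $u_{j,i}y$. The average relative entropy of the null model with respect to the planted ones is thus $32dt/(100d^2)\le0.032$. The average total variation distance is then less than $0.13$. This contradicts the success probability $0.6$, so $T=\Omega(K)$. ∎

### G Proof for Corollary 1

Theorem 1 gives the upper bound, because $T_\star+nQ\le\hat n(T_\star+nQ/\hat n)$.

In both regimes $n\ge P^2$. Parts (a) and (b) of Theorem 2 then give $\hat n\,\mathsf T(\hat n)=\Omega(nQ)$. If $\tau R<4\epsilon$, part (a) alone suffices. For $n\ge K^2$, parts (c) and (d) give $\mathsf T(\hat n)=\Omega(T_\star)$.

For $\ell=L$ and $n\ge K^{2/3}$, we replace (d) by Theorem 2.1 of [10]. It concerns convex $L$-smooth functions on $\mathbb R^d$ with a minimizer of Euclidean norm at most $r$, where $\epsilon\le Lr^2/32$. It states that every randomized algorithm with success probability $2/3$ needs at least

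$$
\frac d{4096}\min\Big\{d,\sqrt{Lr^2/\epsilon}\Big\}
$$

exact values. Apply it on the first $d=\min\{n,\lfloor K/32\rfloor\}$ coordinates, with $r=R/\sqrt d$. Since $d\ge K^{1/3}$, this gives $\Omega(\sqrt{dK})=\Omega(\min\{K,\sqrt{nK}\})$ calls. Finally $K/P=K^{2/3}\le\sqrt{nK}$, so together with (c) we obtain $\mathsf T(\hat n)=\Omega(T_\star)$. ∎
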